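\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lk}{\mathsf{L}}
\newcommand{\Del}{k\textrm{-}\mathsf{Del}}
\newcommand{\Ins}{k\textrm{-}\mathsf{Ins}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textbf{An $11/3$ Law for the Maximum Input and Output Entropies of the $k$-Deletion/Insertion Channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leakage of a received word is the amount by which its input entropy falls below the entropy of the source. This work studies the minimum leakage, that is, the maximum input entropy, of the channels that delete or insert exactly $k$ symbols, when all words are equally likely to be transmitted. This extremum was known for $k=1$ and, in the binary case, for $k=2$. Here $k$ grows with the length. Let $m$ and $n=m+k$ be the shorter and the longer of the transmitted and received lengths. For both channels and every fixed alphabet, it is proved that the minimum leakage is $\Theta(m^{11/3}/n^{8/3})$ whenever $m\ge Cn^{8/11}$, for a suitable constant $C$, and that it tends to zero when $m=o(n^{8/11})$. The same law governs the maximum output entropies. In particular, $n^{8/11}$ is the threshold length up to which a random subsequence of a fixed word of length $n$ can be uniform in the sense of relative entropy. The optimal order is attained by words built from DC-free blocks. In the range $m\ge Cn^{8/11}$, the alternating words, which were conjectured to be optimal for deletions, leak $\Omega((n/m)^{2/3})$ times the minimum.
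\end{abstract}

\section{Introduction}
Deletions and insertions are central errors in DNA storage and in file synchronization, and the distributions that they produce are still poorly understood. One basic question is how much a single received word reveals about the transmitted one. Atashpendar, Roscoe and Ryan~\cite{ARR} raised it in connection with quantum key distribution, where some bits of a key are disclosed but their positions are not. Based on experiments, they conjectured that the remaining entropy is smallest when the disclosed word is constant and largest when it is alternating; see also~\cite{ABC,AMRR}.

Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} called this quantity the \emph{input entropy} of the $k$-deletion channel, studied it together with that of the $k$-insertion channel, and asked for the extremum and average values of both. They observed that under uniform transmission the input entropy of either channel is the \emph{output entropy} of the other, and they found the extrema for $k=1$. Their journal paper~\cite{SSBY2} left the maximum open already for $k=2$. Ma and Zhang~\cite{MZ} recently settled that case for binary words. Apart from a few short lengths, the binary maximizers for $k\le2$ are the alternating words.

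When $k$ is proportional to the length, research has concentrated on the average input entropy, which gives the rate of uniformly random codes~\cite{DSV}. Jeong and Pernice~\cite{JP} proved that this rate is positive for every retention probability $p>0$ of the binary deletion channel, and it is shown in~\cite{Cubic} that its order is $p^3$. These results do not exclude exceptional words that reveal far less than a typical word, or almost nothing.

This work determines the order of the least amount that a word reveals. If the shorter word has a fixed fraction $p$ of the length $n$ of the longer one, and $n$ is large, then this amount is $\Theta(p^{11/3}n)$ for both channels. Thus every word reveals a linear amount of information, but for small $p$ the best words reveal much less than either typical or alternating words. The bounds are uniform in $p$ and $n$. They locate at $n^{8/11}$ the greatest length of a subsequence whose disclosure can leave a key of length $n$ essentially uniform.

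The exponent arises as follows. Sampling without replacement removes a fraction $p$ of the variance of every long sum of consecutive symbols. A word can hide this only by supplying the missing variance through its own fluctuations, as seen from an uncertain position. We show that, after one spends $O(1)$ nats per $d^4$ symbols of the shorter word to learn the position roughly, these fluctuations have too small a rank to do so for sums over about $d$ such symbols. The missing variance is then worth about $p^2/d$ nats per symbol. The gain and the cost meet at $d\approx p^{-2/3}$, which is also the scale of the blocks in the matching construction.

Section~\ref{sec:pre} gives the definitions and the main theorem. Section~\ref{sec:char} describes the posterior distribution and gives two ways of estimating its entropy. The two halves of the theorem are proved in Section~\ref{sec:ext}, and Section~\ref{sec:cons} derives the threshold and treats the alternating words. Two moment estimates and a standard inequality are proved in the Appendix.

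\section{Preliminaries and Problem Statement}\label{sec:pre}
Let $[n]\triangleq\{1,\ldots,n\}$ and $\Sigma_q\triangleq\{0,\ldots,q-1\}$, where $q\ge2$. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The \emph{embedding number} $\omega_\bfy(\bfx)$ counts the occurrences of $\bfy$ as a subsequence of $\bfx$.

Throughout, $1\le m\le n$ and
$$k\triangleq n-m,\qquad p\triangleq \frac mn,\qquad \Lambda=\Lambda(n,m)\triangleq\frac{m^{11/3}}{n^{8/3}}=mp^{8/3}=np^{11/3}.$$
The channel $\Del$ maps $\bfx\in\Sigma_q^n$ to $\bfy\in\Sigma_q^m$ with probability $\omega_\bfy(\bfx)/\binom nk$. The channel $\Ins$ maps $\bfx\in\Sigma_q^m$ to $\bfy\in\Sigma_q^n$ with probability $\omega_\bfx(\bfy)/(\binom nkq^k)$. Note that $n$ is always the longer length, whereas in~\cite{SSBY} it is the transmitted length. To treat the channels together, we denote the transmitted length by $M$ and the received length by $N$.

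The transmitted word is always uniform on $\Sigma_q^M$. Given a received word $\bfy\in\Sigma_q^N$, let $X$ have the posterior distribution of the transmitted word. The \emph{input entropy} and the \emph{leakage} of $\bfy$ are
$$\mathsf H^{\mathsf{In}}(\bfy)\triangleq H(X),\qquad \Lk(\bfy)\triangleq M\log q-\mathsf H^{\mathsf{In}}(\bfy).$$
Thus $\Lk(\bfy)$ is the relative entropy of $X$ with respect to the uniform distribution.

\begin{problem}[{part of \cite[Problem 1]{SSBY}}]
For the channels $\Del$ and $\Ins$, find the maximum input entropy, or equivalently
$$\Lk_{\min}(n,m)\triangleq\min_{\bfy\in\Sigma_q^N}\Lk(\bfy).$$
\end{problem}

\begin{theorem}\label{main}
For every $q\ge2$ there are $c,C>0$ such that, for both channels and all $1\le m\le n$,
$$c\Lambda-C\ \le\ \Lk_{\min}(n,m)\ \le\ C\max\{\Lambda,\Lambda^{3/11}\}.$$
\end{theorem}

The bounds match up to a constant factor once $\Lambda$ exceeds a constant. Their content is the dependence on $p$; for $k=o(n)$ they say only that the leakage is $\Theta(n)$. We do not determine the leading constant or the exact maximizers.

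Several of our tools have precedents. Coarse side information on the position, at bounded entropy per step, is used for random words in~\cite{Cubic}. Coarse-graining and second moments at a critical length are standard for directed polymers~\cite{Lacoin}, which are related to embedding numbers in~\cite{JP}. Pairs of embeddings are analyzed in~\cite{FSV,JP}, and the orthogonal expansion behind Lemma~\ref{contr} appears in~\cite{JS}. DC-free blocks are classical in constrained coding~\cite{Immink}. The new ingredients are the rank argument, which applies to every word, and the cancellation that DC-free blocks produce in the second moment.

\section{Characterization of the Input Entropy}\label{sec:char}
Let $S=\{S_1<\cdots<S_m\}$ be a uniformly random $m$-subset of $[n]$, and put $S_0=0$, $S_{m+1}=n+1$. By Bayes' rule, the posterior probability of a word is proportional to the relevant embedding number. Hence $X$ can be generated as follows, which is the duality of \cite[Lemma 1]{SSBY}.
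\begin{itemize}
\item For $\Del$, set $X_{S_i}=y_i$ for $i\in[m]$, and choose the other symbols independently and uniformly.
\item For $\Ins$, set $X_i=y_{S_i}$ for $i\in[m]$.
\end{itemize}
In both cases $\Lk(\bfy)\le m\log q$. Let $\kappa\triangleq N/m$ and $\lambda\triangleq M/m$, so that $\kappa\lambda=1/p$. We define a \emph{pointer} $\tau_t$ into $\bfy$, its speed $\nu$, and a flag $\iota$ by the table
$$\begin{array}{c|ccccc}
&\kappa&\lambda&\tau_t&\nu&\iota\\\hline
\Del&1&1/p&|S\cap[t]|&p&0\\
\Ins&1/p&1&S_t&(n+1)/(m+1)&1
\end{array}$$
An index $t\in[M]$ is \emph{copied} if $X_t$ is taken from $\bfy$, and then $X_t=y_{\tau_t}$. The increment $\tau_{t+h}-\tau_t$ has the law of $\tau_h$, which is hypergeometric for $\Del$ and a shifted beta-binomial for $\Ins$. The standard formulas give
\begin{equation}\label{mom}
\E\tau_h=\nu h,\qquad \Var\tau_h\le\kappa\nu h,\qquad \frac{\kappa}{2\lambda}\le\nu\le\frac\kappa\lambda .
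\end{equation}

\begin{lemma}\label{palm}
Let $1\le\ell\le M-\iota$, and let $t$ be uniform on $\{\iota,\ldots,M-\ell\}$ and independent of $S$. Given the increments $w=(w_i)_{i=0}^{\ell}$, where $w_i=\tau_{t+i}-\tau_t$, the pointer $\tau_t$ is uniform on $\{\iota,\ldots,N-w_\ell\}$.
\end{lemma}
\begin{proof}
Fix $w$. For $\Del$, replace the positions $t+1,\ldots,t+\ell$ of the indicator string of $S$ by a single marked $1$. This is a bijection from the pairs $(S,t)$ with increments $w$ to the strings of length $n-\ell+1$ with $m-w_\ell+1$ ones, one of which is marked. The number of ones before the mark is $\tau_t$, and it is uniform. For $\Ins$, remove the positions $S_t+1,\ldots,S_{t+\ell}$ and mark $S_t$. This is a bijection to the $(m-\ell)$-subsets of $[n-w_\ell]$ with one marked element, and that element is uniform.
\end{proof}

The next lemma is a form of the Hanson--Wright inequality. Its proof follows the decoupling argument of~\cite{RV} and is included in the Appendix.

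\begin{lemma}\label{HW}
Let $\zeta$ be a vector of independent complex random variables with $|\zeta_i|=1$ and $\E\zeta_i=0$. Then $\E e^{\re\langle\zeta,a\rangle}\le e^{\|a\|^2/2}$ for every vector $a$, and for every Hermitian matrix $Q$ with $\|Q\|\le1/6$,
$$\E\exp(\zeta^*Q\zeta-\tr Q)\le\exp(32\|Q\|_F^2).$$
\end{lemma}

For $a\in\Sigma_q$ let $\xi(a)\triangleq e^{2\pi\mathrm ia/q}$, and let $\xi(X)\triangleq(\xi(X_t))_{t\in[M]}$. Lower bounds on the leakage will come from the following test.

\begin{lemma}\label{test}
Let $G$ be a finite random variable jointly distributed with $X$. For each value $g$, let $P_g$ be an orthogonal projection of rank $R$ on $\mathbb C^M$. If $\big|\E\|P_G\,\xi(X)\|^2-R\big|\ge\gamma R$ with $0<\gamma\le1$, then
$$\Lk(\bfy)+H(G)\ge\gamma^2R/128.$$
\end{lemma}
\begin{proof}
By the variational formula for relative entropy and Lemma~\ref{HW}, for $|s|\le1/6$,
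$$M\log q-H(X\mid G=g)\ \ge\ s\,\E\big[\|P_g\,\xi(X)\|^2-R\ \big|\ G=g\big]-32s^2R.$$
Average over $g$, use $H(X\mid G)\ge H(X)-H(G)$, and take $s=\pm\gamma/64$.
\end{proof}

Upper bounds will come from the second moment. Put
$$\chi^2(\bfy)\triangleq q^M\sum_\bfx\Pr\{X=\bfx\}^2-1,$$
so that $\Lk(\bfy)\le\log(1+\chi^2(\bfy))\le\chi^2(\bfy)$ by Jensen's inequality. Let $S'$ be an independent copy of $S$, with pointer $\tau'$. Let $\Gamma$ be the directed graph on $[N]$ that has an edge $(\tau_t,\tau'_t)$ for every index $t$ that is copied under both $S$ and $S'$. Computing the probability that two independent copies of $X$ agree, we obtain
\begin{equation}\label{second}
1+\chi^2(\bfy)=\E_{S,S'}\prod_{(i,j)\in\Gamma}q\,\I_{y_i=y_j}.
\end{equation}
When the edges are ordered by $t$, both of their ends increase strictly. Hence $\Gamma$ is a disjoint union of loops and paths.

\begin{lemma}\label{contr}
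Fix $\bfy$. For the deletion channel, increasing the transmitted length from $n_0$ to $n$ multiplies $\chi^2(\bfy)$ by at most $n_0/n$. For the insertion channel, decreasing the transmitted length from $m_0$ to $m$ multiplies $\chi^2(\bfy)$ by at most $m/m_0$.
\end{lemma}
\begin{proof}
The new posterior is obtained from the old one by further random insertions or deletions, respectively. These are described by a uniformly random increasing injection $\phi$ of the shorter index set into the longer one. By Parseval's identity, $\chi^2(\bfy)$ is the sum of $|\E\prod_{j=1}^s\xi(X_{t_j})^{a_j}|^2$ over all nonempty sets $I=\{t_1<\cdots<t_s\}$ and all $a\in[q-1]^s$. For fixed $s$ and $a$, the new vector of expectations is the old one multiplied by the matrix $(\Pr\{\phi(I)=I'\})_{I,I'}$ or by its transpose. This nonnegative matrix has row sums $1$, and its column sums are at most the ratio of the shorter length to the longer one. So its squared norm is at most that ratio.
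\end{proof}

\section{Extremum Values of the Input Entropy}\label{sec:ext}

\subsection{The Maximum Input Entropy: A Bound for Every Word}
This subsection proves the first inequality of Theorem~\ref{main}. Fix any $\bfy\in\Sigma_q^N$, and for $j,h\in\mathbb Z$ define
$$A(j)\triangleq\sum_{1\le i\le\min\{j,N\}}\xi(y_i),\qquad \sigma(h)\triangleq\Big(\frac1N\sum_{j\in\mathbb Z}|A(j+h)-A(j)|^2\Big)^{1/2}.$$
Then $\sigma(-h)=\sigma(h)$, and $\sigma(h+h')\le\sigma(h)+\sigma(h')$ by Minkowski's inequality.

The \emph{cell} of size $b\ge2$ at $t\in\{\iota,\ldots,M-b-\iota\}$ consists of the indices $t+1,\ldots,t+b$. Its \emph{ends} are $\alpha=\tau_t$ and $\beta=\tau_{t+b+\iota}-\iota$, and we put
$$h=\beta-\alpha,\qquad Z=A(\beta)-A(\alpha),\qquad W=\frac1{\sqrt b}\sum_{i=1}^b\xi(X_{t+i}).$$
Let $(\hat p,\rho)=(h/b,\,1)$ for $\Del$, and $(\hat p,\rho)=(b/h,\,\kappa b/h)$ for $\Ins$.

\begin{lemma}\label{cell}
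Consider cells that are separated from each other by at least one index. Given all their ends, their variables $W$ are independent. Each has conditional mean $v=\rho Z/(\kappa\sqrt b)$ and conditional variance between $1-\hat p-|v|^2/2$ and $1-\hat p/2$. Moreover,
$$\E\hat p=p,\qquad\Var\hat p\le2p^2\lambda/b,\qquad\E\rho^2\le2.$$
\end{lemma}
\begin{proof}
For $\Del$, the cell contains $y_{\alpha+1},\ldots,y_\beta$ and $b-h$ independent uniform symbols. The conditional variance is $1-\hat p$, and the moments of $\hat p$ follow from~\eqref{mom}.

For $\Ins$, the cell contains $b$ of the symbols $y_{\alpha+1},\ldots,y_\beta$, drawn without replacement and independently of the other cells. The conditional variance is $(1-\frac{|v|^2}b)(1-\frac{b-1}{h-1})$, and $\hat p/2\le\frac{b-1}{h-1}\le\hat p$. Since $\Pr\{h=j\}=\binom jb\binom{n-j-1}{m-b-1}/\binom nm$, Vandermonde's identity gives
$$\E\frac bh=\frac{\binom{n-1}{m-1}}{\binom nm}=p,\qquad \E\frac{b(b-1)}{h(h-1)}=\frac{\binom{n-2}{m-2}}{\binom nm}\le p^2.$$
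Thus $\E\hat p^2\le p^2b/(b-1)$, and the remaining claims follow because $\rho=\hat p/p$.
\end{proof}

\begin{corollary}\label{onecell}
If a uniformly placed cell of size $2\le b\le M/4$ satisfies $\big|\E|W|^2-1\big|\ge p/4$, then $\Lk(\bfy)\gtrsim p^2M/b$.
\end{corollary}
\begin{proof}
The hypothesis still holds when $t$ is restricted to a suitable residue class modulo $b$. The cells of that class are disjoint, and their number is $R\asymp M/b$. The sum of their values $|W|^2$ is $\|P\xi(X)\|^2$ for a projection $P$ of rank $R$. Apply Lemma~\ref{test} with constant $G$.
\end{proof}

We now fix the scales. Let $\epsilon$ be a sufficiently small constant with $1/\epsilon$ an integer. Until $\epsilon$ is fixed at the end of this subsection, the implied constants do not depend on it. Let $d$ be the least multiple of $16/\epsilon$ with $d\ge\epsilon^{-1}p^{-2/3}$, and set
$$b=\lceil\lambda d/\epsilon^2\rceil,\qquad T=d(b+1),\qquad \ell=\epsilon^2d^2T,\qquad r=\lceil\kappa d/\epsilon\rceil,\qquad D=dr/16.$$
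Here $b,T,\ell$ are lengths in $X$, while $r,D$ are lengths in $\bfy$. We assume $m\ge8d^4$, since otherwise $\Lambda$ is bounded in terms of $\epsilon$ and there is nothing to prove. From~\eqref{mom} and $\kappa\le\epsilon^2d^2$ we get
\begin{equation}\label{scales}
\begin{gathered}
\nu b\asymp r/\epsilon,\qquad\kappa\nu T\asymp r^2,\qquad\kappa\nu\ell\asymp\epsilon^2D^2,\\
\lambda d^4\le\ell\le2\lambda d^4\le M/4,\qquad\nu\ell\le N/4,\qquad r^2\le N.
\end{gathered}
\end{equation}
The first step disposes of the words whose partial sums fluctuate much more than those of a random word.

\begin{lemma}\label{reg}
Either $\Lk(\bfy)\gtrsim p^2M/b$, or
\begin{equation}\label{regular}
\sigma(h)^2\lesssim r+h^2/r\qquad\text{for all }h\in\mathbb Z.
\end{equation}
\end{lemma}
\begin{proof}
Let $b_0=\lceil r/\nu\rceil$. For small $\epsilon$ we have $r\le\nu b_0\le1.01r$ and $10b_0\le b$. Consider a uniformly placed cell of size $b'\in[b_0,10b_0]$. If $\E|v|^2\ge4p$ for some such $b'$, then $\E|W|^2\ge1-p+\E|v|^2/2\ge1+p$ by Lemma~\ref{cell}, and Corollary~\ref{onecell} gives the first alternative.

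Otherwise $\E[\rho^2|Z|^2]\le4p\kappa^2b'\lesssim r$ for every such $b'$. By Lemma~\ref{palm}, given $h$, the end $\alpha$ is uniform on $\{\iota,\ldots,N-h-\iota\}$. This range misses at most $2h$ nonzero terms of the sum that defines $\sigma(h)$, and each of them is at most $h^2$. Hence
$$\sigma(h)^2\le\E\big[|Z|^2\,\big|\,h\big]+2h^3/N.$$
By~\eqref{mom} and Chebyshev's inequality, $h\le1.1\nu b'$ with probability $1-O(\kappa/r)\ge0.95$. On this event $h\le12r$, $\rho\ge1/2$ and $h^3/N\lesssim r$. By Markov's inequality, with probability at least $0.9$ the value $h$ therefore belongs to
$$\mathcal G\triangleq\{j\in\mathbb Z:\ 0\le j\le12r,\ \sigma(j)^2\le Cr\}.$$

For each $j$, the sum of $\Pr\{h=j\}$ over all cell sizes is at most $1/\nu$. Indeed, it is at most $\E(S_{j+1}-S_j)=\frac{n+1}{m+1}$ for $\Del$, and at most $\Pr\{j+1\in S\}=p$ for $\Ins$. Summing over $b'$, we find that $|\mathcal G|\ge0.9\cdot9b_0\nu\ge8r$. For $0\le j\le r$, the sets $\mathcal G$ and $\mathcal G+j$ lie in $[0,13r]$, so they intersect. Subadditivity now gives $\sigma(j)\lesssim\sqrt r$ for these $j$, and then~\eqref{regular}.
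\end{proof}

Next we construct a test for the words that satisfy~\eqref{regular}. The \emph{segment} at $t\in\{\iota,\ldots,M-\ell\}$ consists of the indices $t+1,\ldots,t+\ell$. It is divided into \emph{windows} of length $T$, numbered $0\le i<\epsilon^2d^2$. Window $i$ contains the $d$ cells of size $b$ at $t+iT+(a-1)(b+1)$, $a\in[d]$. We collect the variables of these cells into vectors $\mathbf W,\mathbf v,\mathbf Z\in\mathbb C^d$.

If the pointer entered the window at position $s$ and moved at constant speed, then $\mathbf Z$ would be close to the \emph{template} $\mathbf u(s)\in\mathbb C^d$ given by
$$u(s)_a\triangleq A(s+o_a)-A(s+o_{a-1}),\qquad o_a\triangleq\lfloor\nu a(b+1)\rfloor.$$
The side information of the segment is $G_t\triangleq\lfloor\tau_t/D\rfloor$. Let $U$ be uniform on $\{0,\ldots,r-1\}$ and independent of everything else. An integer $s$ is a \emph{candidate} for window $i$ if
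$$s\equiv U\pmod r\qquad\text{and}\qquad|s-DG_t-\nu iT|\le3D.$$
There are at most $6D/r+1\le d/2$ candidates. Hence we can choose, as a function of $(i,G_t,U)$, an orthogonal projection $\Pi$ on $\mathbb C^d$ of rank $d/2$ that annihilates the templates of all candidates.

\begin{lemma}\label{window}
Assume~\eqref{regular}, and let the segment be uniformly placed. Then, for every window,
$$\E\|\Pi\mathbf W\|^2\le\Big(1-\frac p4\Big)\frac d2.$$
\end{lemma}
\begin{proof}
Condition on $t$, on $U$, and on the ends of all cells of the segment. These determine $\Pi$. Lemma~\ref{cell} gives $\E|\hat p_a-p|\le\epsilon p$ and
$$\E\|\Pi\mathbf W\|^2\le\E\sum_a\Pi_{aa}\Big(1-\frac{\hat p_a}2\Big)+\E\|\Pi\mathbf v\|^2\le\frac d2-\frac{pd}4+\epsilon pd+\E\|\Pi\mathbf v\|^2.$$
It suffices to prove that $\E\|\Pi\mathbf v\|^2\lesssim\epsilon pd$.

Let $w$ be the increments of the segment, as in Lemma~\ref{palm}. By~\eqref{mom} and~\eqref{scales}, the event $w_\ell>N/2$ has probability $O(\kappa\nu\ell/N^2)=O(d^{-4})$. Since $\|\mathbf v\|^2\le db$ and $d^{-3}\le\epsilon^3p^2$, this event contributes $O(b/d^3)=O(\epsilon pd)$. All expectations below are restricted to its complement.

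Let $s$ be the largest integer with $s\le\tau_{t+iT}$ and $s\equiv U\pmod r$. The remainder $U'=\tau_{t+iT}-s$ is uniform on $\{0,\ldots,r-1\}$ and independent of $(S,t)$. By Lemma~\ref{palm}, given $(w,U')$, the pointer $\tau_t$ is uniform on at least $N/2$ integers. Therefore, for any integers $j,j'$ that are determined by $(w,U')$,
\begin{equation}\label{shift}
\E\big[|A(\tau_t+j)-A(\tau_t+j')|^2\ \big|\ w,U'\big]\le2\sigma(j-j')^2\lesssim r+(j-j')^2/r.
\end{equation}

Let $\mathcal B$ be the event $|w_{iT}-\nu iT|>D$. It has probability $O(\epsilon^2)$ by~\eqref{scales}. Outside $\mathcal B$ the integer $s$ is a candidate, so $\Pi\mathbf u(s)=0$. Consequently,
$$\kappa^2b\,\|\Pi\mathbf v\|^2\le3\sum_{a=1}^d\Big((\rho_a-1)^2|Z_a|^2+|Z_a-u(s)_a|^2+|Z_a|^2\,\I_{\mathcal B}\Big).$$
We use~\eqref{shift} to show that each of the three terms has expectation $O(r)$.
\begin{enumerate}
\item The first term vanishes for $\Del$. For $\Ins$ we have $(\rho_a-1)h_a=\kappa b-h_a$, so its expectation is $O\big(r\,\E(\rho_a-1)^2+\E(\kappa b-h_a)^2/r\big)$. Here $\E\rho_a^2\le2$. Also $\E(\kappa b-h_a)^2\lesssim\kappa^2b\lesssim r^2$, by~\eqref{mom} and $0\le\kappa-\nu\le\kappa/m$.
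\item We have $Z_a-u(s)_a=[A(\beta_a)-A(s+o_a)]-[A(\alpha_a)-A(s+o_{a-1})]$. In each bracket the difference of the two arguments has mean square $O(r^2+\kappa\nu T)=O(r^2)$.
\item The third term has expectation $O(r+\E[h_a^2\I_{\mathcal B}]/r)$, and $\E[h_a^2\I_{\mathcal B}]\lesssim(\nu b)^2\epsilon^2+\kappa\nu b\lesssim r^2$.
\end{enumerate}
The contribution to $\E\|\Pi\mathbf v\|^2$ is thus $O(dr/(\kappa^2b))=O(\epsilon pd)$.
\end{proof}

\begin{proof}[Proof of the first inequality of Theorem~\ref{main}]
Assume first that~\eqref{regular} holds. By Lemma~\ref{window}, we can fix $U$ and a residue class of $t$ modulo $\ell$ such that the average of $\E\|\Pi\mathbf W\|^2$ over all windows of the segments in this class is at most $(1-p/4)d/2$. These segments, at $t_1<t_2<\cdots$, are disjoint, and their number is $\Theta(M/\ell)$. Let $G=(G_{t_1},G_{t_2},\ldots)$. The sum of $\|\Pi\mathbf W\|^2$ over all their windows equals $\|P_G\,\xi(X)\|^2$, where $P_G$ is a projection whose rank $R\asymp M/b\asymp\epsilon^2m/d$ is $d/2$ times the number of windows.

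By~\eqref{mom} and~\eqref{scales}, each of the integer variables $G_{t_1}$ and $G_{t_{j+1}}-G_{t_j}$ has variance $O(1)$, and hence entropy $O(1)$. Thus $H(G)\lesssim M/\ell\le m/d^4\le\epsilon^3p^2m/d$. Lemma~\ref{test} with $\gamma=p/4$ yields
$$\Lk(\bfy)\ge(c\epsilon^2-C\epsilon^3)\,\frac{p^2m}d.$$
If~\eqref{regular} fails, the same bound follows from Lemma~\ref{reg}. Now fix $\epsilon$ sufficiently small. Then $d\asymp p^{-2/3}$, and so $\Lk(\bfy)\gtrsim mp^{8/3}=\Lambda$.
\end{proof}

\subsection{The Maximum Input Entropy: Words of Optimal Order}
This subsection proves the second inequality of Theorem~\ref{main}. Let $c_0\in(0,1)$ be a sufficiently small constant depending on $q$. We begin with the critical range
\begin{equation}\label{critical}
c_0/16\le\Lambda\le c_0,
\end{equation}
and we put
$$\delta\triangleq p^{1/3},\qquad K\triangleq q\lceil\kappa p^{-2/3}\rceil.$$
In this range $\delta\le c_0^{1/8}$, $m\le\delta^{-8}$ and $K\ge q\delta^{-2}$.

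Divide the positions into consecutive \emph{blocks} of length $K$. A block of symbols is \emph{DC-free} if it contains every symbol exactly $K/q$ times. Let $\bfy$ consist of the first $N$ symbols of a sequence of independent, uniformly random DC-free blocks. We will bound the average of~\eqref{second} over $\bfy$.

Let $e_0$ be the number of loops of $\Gamma$. Any other edge with both ends in one block is called \emph{internal}, and $e_1$ is the number of internal edges. Every edge has two ends, which coincide for a loop. A block is \emph{heavy} if it contains more than $K/(12q)$ ends of edges, and \emph{light} otherwise. Define
$$J(i,j)\triangleq\frac{\I_{i=j}}K+\frac{\I_{i,j\text{ in one block}}}{K^2},\qquad
\Phi\triangleq\sum_{e<e'}\ \sum_{i\in e}\ \sum_{j\in e'}J(i,j)+\#\{\text{heavy blocks}\}\cdot\log K,$$
where $e<e'$ range over the edges of $\Gamma$, and $i,j$ range over their two ends.

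\begin{lemma}\label{weight}
For every realization of $\Gamma$,
$$\E_\bfy\prod_{(i,j)\in\Gamma}q\,\I_{y_i=y_j}\le F e^{C\Phi},\qquad\text{where}\quad F\triangleq q^{e_0}\exp\Big(-\frac{(q-1)e_1}K\Big).$$
\end{lemma}
\begin{proof}
Deleting edges does not increase $\Phi$. A loop contributes the factor $q$. If an edge that is not a loop is the only edge meeting some block, then its factor can be averaged separately. The average is $1-\frac{q-1}{K-1}\le e^{-(q-1)/K}$ for an internal edge, and $1$ otherwise. By induction, we may therefore assume that there are no loops and that no block meets exactly one edge. Let $n_a$ be the number of vertices of block $a$ that lie on an edge, and let $s$ be the total number of vertices that lie on two edges. Then
\begin{equation}\label{errors}
\sum_a\frac{n_a^2}{K^2}+\frac sK\lesssim\Phi.
\end{equation}

Since $\Gamma$ is now a union of paths, the required expectation equals $\E'\prod_a\varrho_a$. Here $\E'$ assigns one independent uniform symbol to each path, and $\varrho_a$ is $q^{n_a}$ times the probability that a random DC-free block shows the assigned symbols at its $n_a$ vertices. The DC-free type is the most likely of at most $(K+1)^q$ types, so always $\varrho_a\le(K+1)^q$. We use this bound for the heavy blocks.

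For a light block, let $z_a\in\mathbb C^{q-1}$ be the sum of the vectors $(\xi(x),\ldots,\xi(x)^{q-1})$ over its $n_a$ assigned symbols $x$. The vectors of two symbols $x,x'$ have inner product $q\I_{x=x'}-1$. Reveal the $n_a$ symbols in rounds, each round taking one occurrence of every value that is still left. A symbol revealed after $j$ others, $i$ of which are equal to it, contributes to $\varrho_a$ the factor
$$1-\frac{qi-j}{K-j}\le\exp\Big(-\frac{qi-j}K+\frac{2qj}{K^2}\Big),$$
because $qi-j\ge-q$ and $j\le K/2$. The numbers $qi-j$ add up to $(\|z_a\|^2-(q-1)n_a)/2$. Hence
\begin{equation}\label{density}
\log\varrho_a\le\frac{(q-1)n_a-\|z_a\|^2}{2K}+\frac{qn_a^2}{K^2}.
\end{equation}

Let $B$ be the matrix with a row for each light block and a column for each one-edge path, whose entry counts the ends of that edge in that block. The matrix $BB^{\mathsf T}$ is nonnegative and its row $a$ has sum at most $2n_a$. So $\|B\|^2\le K/(6q)$ and $\|B^{\mathsf T}B\|_F^2\le4\sum_an_a^2$. Condition on the symbols of the longer paths. For $j\in[q-1]$, the $j$-th coordinates of the $z_a$ then form a vector $B\zeta_j+f_j$, where $f_j$ is fixed and $\zeta_j$ is as in Lemma~\ref{HW}. Expand the squares $\|B\zeta_j+f_j\|^2$, and apply H\"older's inequality with equal exponents to the $q-1$ quadratic and the $q-1$ linear terms. By Lemma~\ref{HW}, the $j$-th linear term contributes at most $\exp((q-1)\|B^{\mathsf T}f_j\|^2/K^2)$, which is absorbed by the constant factor $\exp(-\|f_j\|^2/(2K))$. Applying the same lemma to the quadratic terms, we get
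\begin{equation}\label{quad}
\E'\exp\Big(-\sum_{a\text{ light}}\frac{\|z_a\|^2}{2K}\Big)\le\exp\Big(-\frac{q-1}{2K}\tr B^{\mathsf T}B+C\sum_a\frac{n_a^2}{K^2}\Big).
\end{equation}
The longer paths have at most $3s$ vertices and $2s$ edges in total, and a block contains at most $K$ internal edges. Therefore
$$\tr B^{\mathsf T}B\ge\sum_{a\text{ light}}n_a-3s+2\big(e_1-2s-K\cdot\#\{\text{heavy blocks}\}\big).$$
Together with~\eqref{errors}, \eqref{density} and~\eqref{quad}, this proves the lemma.
\end{proof}

For a word of independent uniform symbols, the expectation in Lemma~\ref{weight} would be exactly $q^{e_0}$. The purpose of the DC-free blocks is that the internal edges cancel the loops to first order. The first of the next two lemmas makes this precise, and the second controls the error term. Both are proved in the Appendix.

\begin{lemma}\label{cancel}
If $c_0$ is sufficiently small, then $\E F^{1+\delta}\lesssim1$ in the range~\eqref{critical}.
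\end{lemma}

\begin{lemma}\label{error}
Let $C_1$ be a constant. If $c_0$ is sufficiently small in terms of $q$ and $C_1$, then $\log\E e^{C_1\Phi/\delta}=O(1/\delta)$ in the range~\eqref{critical}, with an implied constant depending on $q$ and $C_1$.
\end{lemma}

\begin{corollary}\label{short}
For each channel and each $N$, there is a word $\bfy^{(N)}\in\Sigma_q^N$ such that $\chi^2(\bfy^{(N)})\lesssim\Lambda^{3/11}$ for every transmitted length for which $\Lambda\le c_0$.
\end{corollary}
\begin{proof}
In the range~\eqref{critical}, equation~\eqref{second}, H\"older's inequality and Lemmas~\ref{weight}--\ref{error} give
$$1+\E_\bfy\chi^2(\bfy)\le\big(\E F^{1+\delta}\big)^{1/(1+\delta)}\big(\E e^{2C\Phi/\delta}\big)^{\delta/(1+\delta)}\lesssim1.$$
For $\Del$, the length $m=N$ is fixed; let $n_0$ be the least integer with $\Lambda(n_0,m)\le c_0$. For $\Ins$, the length $n=N$ is fixed; let $m_0$ be the largest positive integer with $\Lambda(n,m_0)\le c_0$. (If there is none, the claim is empty.) These extreme pairs satisfy~\eqref{critical}, so we may choose a word with $\chi^2\lesssim1$ for them. Lemma~\ref{contr} completes the proof, since $n_0/n\lesssim\Lambda^{3/8}\le\Lambda^{3/11}$ and $m/m_0\lesssim\Lambda^{3/11}$.
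\end{proof}

\begin{proof}[Proof of the second inequality of Theorem~\ref{main}]
By Corollary~\ref{short} we may assume that $\Lambda>c_0$. We form $\bfy$ from $O(\Lambda)$ pieces, each of which is a word of that corollary. Since conditioning does not increase entropy, we may reveal where the pieces begin and end in $X$. It then suffices to show that each piece has expected leakage $O(1)$.

\textbf{The channel $\Ins$.} Let $n_1=\lfloor c_0(2p)^{-11/3}\rfloor$. If $n_1=0$, then $p\gtrsim1$ and the bound $m\log q$ suffices. Otherwise concatenate $\lceil n/n_1\rceil\lesssim\Lambda$ pieces of length at most $n_1$. Condition on the number of elements of $S$ in each piece. The corresponding parts of $X$ are then independent posteriors of the insertion channel. Suppose that a piece of length $n'$ contains $m'$ elements of $S$. If $m'\le2pn'$, then $\Lambda(n',m')\le c_0$ and the leakage is $O(1)$. Otherwise the leakage is at most $m'\log q$, and $\E[m'\I_{m'>2pn'}]\le2\Var(m')/(pn')\le2$.

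\textbf{The channel $\Del$.} Let $m_1=\lfloor c_0(4p)^{-8/3}\rfloor$. Use $\lceil(m+1)/(m_1+1)\rceil\lesssim\Lambda$ pieces, possibly empty, of length at most $m_1$, separated by single arbitrary symbols. Condition on the positions of the separators in $X$. Each separator contributes $\log q$, and the remaining stretches of $X$ are independent posteriors of the deletion channel. Empty pieces leak nothing. Let a piece have length $m'\ge1$ and let its stretch have length $n'$. With $\nu'=(n+1)/(m+1)$, the variable $n'+1$ has mean $(m'+1)\nu'$ and variance $O(m'\nu'^2)$. Hence $n'<m'\nu'/2$ with probability $O(1/m')$, and on that event the leakage is at most $m'\log q$. Otherwise $m'/n'\le4p$, so $\Lambda(n',m')\le c_0$ and the leakage is $O(1)$.
\end{proof}

\section{The Threshold and the Alternating Words}\label{sec:cons}
By the description of $X$ in Section~\ref{sec:char}, the output distribution of either channel on the input $\bfy$ is the posterior of the other channel given $\bfy$. Thus Theorem~\ref{main} also determines the maximum output entropies.

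\begin{corollary}
Fix $q\ge2$.
\begin{enumerate}
\item If $Cn^{8/11}\le m\le n$ for a sufficiently large $C$, then
\begin{align*}
\max_{\bfy\in\Sigma_q^m}\mathsf H^{\mathsf{In}}_{\Del}(\bfy)&=\max_{\bfy\in\Sigma_q^m}\mathsf H^{\mathsf{Out}}_{\Ins}(\bfy)=n\log q-\Theta(np^{11/3}),\\
\max_{\bfy\in\Sigma_q^n}\mathsf H^{\mathsf{In}}_{\Ins}(\bfy)&=\max_{\bfy\in\Sigma_q^n}\mathsf H^{\mathsf{Out}}_{\Del}(\bfy)=m\log q-\Theta(np^{11/3}).
\end{align*}
\item For both channels, $\Lk_{\min}(n,m)\to0$ if $m/n^{8/11}\to0$, and $\Lk_{\min}(n,m)\to\infty$ if $m/n^{8/11}\to\infty$.
\item If $m=o(n^{8/11})$, then some word of length $n$ has a random subsequence of length $m$ that is within $o(1)$ of uniform in total variation. Also, for some $\bfy\in\Sigma_q^m$ and a uniformly random $\bfx\in\Sigma_q^n$, the ratio $\omega_\bfy(\bfx)/\E\omega_\bfy(\bfx)$ tends to $1$ in mean square.
\end{enumerate}
\end{corollary}
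\begin{proof}
The first two parts follow from Theorem~\ref{main}, since $\Lambda=(m/n^{8/11})^{11/3}$. The third follows from Corollary~\ref{short}. Indeed, total variation is at most $\sqrt{\chi^2(\bfy)}$, and for $\Del$ the variance of the stated ratio is $\chi^2(\bfy)$.
\end{proof}

Janson and Szpankowski~\cite{JS} showed that the alternating word minimizes, up to a constant factor, the first term of the orthogonal expansion of $\omega_\bfy(\bfx)$. The leakage behaves differently, because such a word supplies almost none of the missing variance.

\begin{corollary}
Let $y_i=i\bmod q$, which is an alternating word for $q=2$. If $m\ge36q^2$, then $\Lk(\bfy)\gtrsim np^3$ for both channels. If in addition $m\ge n^{8/11}$, then
$$\Lk(\bfy)\gtrsim(n/m)^{2/3}\,\Lk_{\min}(n,m).$$
\end{corollary}
\begin{proof}
Take cells of size $b=\lceil8q^2\lambda\rceil\le M/4$. Since $|Z|\le q$, Lemma~\ref{cell} gives $\E|v|^2\le2q^2/(\kappa^2b)\le p/4$, and so $\E|W|^2\le1-p/4$. Corollary~\ref{onecell} yields $\Lk(\bfy)\gtrsim p^2m$. For $\Lambda\ge1$, Theorem~\ref{main} gives $\Lk_{\min}(n,m)\lesssim p^{8/3}m$.
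\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{HW}]
The linear bound is Hoeffding's lemma. If $I$ is a uniformly random set of indices, then $\zeta^*Q\zeta-\tr Q=4\,\E_I\re(\zeta_I^*Q'\zeta_{I^c})$, where $Q'$ is the submatrix of $Q$ on $I\times I^c$. By Jensen's inequality it suffices to treat a fixed $I$. Let $g$ be a vector whose real and imaginary parts are independent standard Gaussians. Applying the linear bound twice,
$$\E e^{4\re(\zeta_I^*Q'\zeta_{I^c})}\le\E e^{8\|Q'\zeta_{I^c}\|^2}=\E e^{4\re(g^*Q'\zeta_{I^c})}\le\E e^{8\|Q'^*g\|^2}=\prod_j\frac1{1-16s_j^2},$$
where $s_j\le1/6$ are the singular values of $Q'$. The product is at most $\exp(32\|Q\|_F^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cancel}]
All integrals are taken with respect to the uniform probability measure on the circle $\mathbb R/2\pi\mathbb Z$ or on its powers. Points of the circle are represented in $[-\pi,\pi]$. Put
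$$u(\theta)\triangleq\min\{1,K^2\theta^2\},\qquad Q\triangleq p\sqrt m,$$
and note that $\delta Q=\sqrt\Lambda\le\sqrt{c_0}$.

\textbf{Step 1: reduction to a convolution.} Extend the partition into blocks to $\mathbb Z$, and let $P$ be the projection on $\ell^2(\mathbb Z)$ that averages over each block. Set $V=(q-1)(\mathrm{Id}-P)+q^2\delta\,\mathrm{Id}$. With $x=(q-1)/K\le\delta^2$, we have $q^{1+\delta}\le q-x+q^2\delta$ and $e^{-(1+\delta)x}\le1-x$. Hence
$$\E F^{1+\delta}\le\E\prod_{(i,j)\in\Gamma}\big(1+V(i,j)\big)=\sum_{I\subseteq[M]}\langle\mu_I,V^{\otimes|I|}\mu_I\rangle.$$
Here, for $I=\{t_1<\cdots<t_s\}$, the value $\mu_I(i_1,\ldots,i_s)$ is the probability that each $t_j$ is copied and has $\tau_{t_j}=i_j$. Only $s\le m$ contributes. For every $f\in\ell^2(\mathbb Z)$,
$$\langle f,(\mathrm{Id}-P)f\rangle=\frac1{2K}\sum_{i,j\text{ in one block}}|f_i-f_j|^2\le\frac1K\sum_{h=1}^{K-1}\sum_i|f_{i+h}-f_i|^2\le4\int u\,|\hat f|^2.$$
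So $V$ is positive semidefinite and is dominated by the convolution operator with symbol $v(\theta)\triangleq C(\delta+u(\theta))$. Domination of positive semidefinite operators passes to tensor powers, and therefore
\begin{equation}\label{fourier}
\E F^{1+\delta}\le1+\sum_{s=1}^mE_s,\qquad E_s\triangleq\sum_{|I|=s}\int|\hat\mu_I(\theta_1,\ldots,\theta_s)|^2\prod_{j=1}^sv(\theta_j).
\end{equation}

\textbf{Step 2: the Fourier transform of $\mu_I$.} For $\Del$, the increments of the pointer are $n$ independent Bernoulli$(p)$ variables, conditioned on having sum $m$. For $\Ins$, they are $m+1$ independent geometric variables of mean $1/p$, conditioned on having sum $n+1$. In both cases the condition has probability
$$P_0=\kappa^{-1}\Pr\{\mathrm{Bin}(n,p)=m\}\gtrsim(\kappa\sqrt m)^{-1}.$$
Let $\varphi$ be the characteristic function of one unconditioned increment. Then $|\varphi(\eta)|^2$ equals $1-p(1-p)|1-e^{\mathrm i\eta}|^2$ for $\Del$, and $p^2/(p^2+(1-p)|1-e^{\mathrm i\eta}|^2)$ for $\Ins$. Since $p\le1/2$, in both cases
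\begin{equation}\label{char}
|\varphi(\eta)|^2\le(1+c\kappa^2\eta^2/\lambda)^{-1}.
\end{equation}
Put $t_0=0$, $t_{s+1}=M+1$, and $\Delta_j=t_{j+1}-t_j-1+\iota$ for $0\le j\le s$. Imposing the condition by Fourier inversion in a variable $\theta_{s+1}$ gives
$$|\hat\mu_I(\theta_1,\ldots,\theta_s)|\le\frac{\lambda^{-s}}{P_0}\int\prod_{j=0}^s|\varphi(\eta_j)|^{\Delta_j}\,d\theta_{s+1},\qquad\eta_j\triangleq\theta_{j+1}+\cdots+\theta_{s+1}.$$
As $\sum_j\Delta_j\ge M/2$, some index $a$ has $\Delta_a\ge M/(2s+2)$. Bound its factor by $\gamma(\eta_a)$, where $\gamma\triangleq|\varphi|^{M/(2s+2)}$. By the Cauchy--Schwarz inequality,
$$|\hat\mu_I|^2\le\frac{\lambda^{-2s}}{P_0^2}\Big(\int\gamma\Big)\int\gamma(\eta_a)\prod_{j\ne a}|\varphi(\eta_j)|^{2\Delta_j}\,d\theta_{s+1}.$$
The set $I$ is determined by $a$ and $(\Delta_j)_{j\ne a}$. Define
$$g(\eta)\triangleq\lambda^{-2}\sum_{\Delta=\iota}^{M+1}|\varphi(\eta)|^{2\Delta},\qquad(\mathcal Tf)(\eta)\triangleq\int v(\eta-\eta')g(\eta')f(\eta')\,d\eta'.$$
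Summing over $I$ and changing variables to $\eta_0,\ldots,\eta_s$, with $\theta_j=\eta_{j-1}-\eta_j$, we obtain
\begin{equation}\label{chain}
E_s\le P_0^{-2}\Big(\int\gamma\Big)\sum_{a=0}^s\int\gamma\cdot(\mathcal T^a1)\cdot(\mathcal T^{s-a}1).
\end{equation}

\textbf{Step 3: the powers of $\mathcal T$ decay.} By~\eqref{char}, $g(\eta)\lesssim\lambda^{-1}\min\{m,(\kappa\eta)^{-2}\}$. It follows that
$$\int g\lesssim\frac{\sqrt m}{\lambda\kappa}=Q,\qquad\int gu\lesssim\frac K{\lambda\kappa^2}\lesssim\delta.$$
Also $u(\eta-\eta')\le2u(\eta)+2u(\eta')$ and $u^2\le u$. Hence there is a constant $C_2$, independent of $c_0$, such that for every $R>0$,
$$\mathcal T(1+Ru)\le C_2\big[(Q+R\delta)\,u+\delta Q+R\delta+\delta\big].$$
Take $R=4C_2Q$ and $\psi=1+Ru$. Both $\delta$ and $\delta Q$ tend to zero with $c_0$, so $\mathcal T\psi\le\psi/2$ when $c_0$ is small. Since $\mathcal T$ has a nonnegative kernel and $1\le\psi$, we conclude that $\mathcal T^a1\le2^{-a}\psi$ for all $a$. Moreover, $\psi^2\lesssim1+Q^2u$.

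\textbf{Step 4: summation.} From here on the constants may depend on $c_0$. We claim that
\begin{equation}\label{gamma}
\int\gamma\,(1+Q^2u)\lesssim\frac{(s+1)^3}{\kappa\sqrt m}.
\end{equation}
By~\eqref{char} and Bernoulli's inequality, $\gamma(\eta)\le(1+c\kappa^2\eta^2)^{-m/(4s+4)}$. If $s+1\le m/8$, this is at most $(1+c\kappa^2\eta^2m/(8s+8))^{-2}$. Then~\eqref{gamma} follows by integration, since $Q^2u(\eta)\le Q^2K^2\eta^2\lesssim\kappa^2\eta^2m$. If $s+1>m/8$, the integral is at most $1+Q^2\le2m$. This suffices, because $\kappa\le1/p=(m/\Lambda)^{3/8}\lesssim m$ by~\eqref{critical}.

Substituting Step 3 and~\eqref{gamma} into~\eqref{chain} gives $E_s\lesssim(s+1)^72^{-s}$. Thus the sum in~\eqref{fourier} is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{error}]
Define $\Phi_1$ like $\Phi$, but keep only the terms in which $j$ is the first end of $e'$, and replace the number of heavy blocks by the number $Y$ of blocks with more than $K/(24q)$ first ends. Define $\Phi_2$ in the same way with second ends. Then $\Phi\le\Phi_1+\Phi_2$, and $\Phi_1,\Phi_2$ have the same law. By the Cauchy--Schwarz inequality it suffices to bound $\E e^{\beta\Phi_1}$, where $\beta=2C_1/\delta$.

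Replace $S,S'$ by independent random subsets of the positive integers, which contain each integer independently with probability $p$. Define the edges as before for all $t\ge1$, and keep those whose first end is at most $N$. Conditioning on $|S\cap[n]|=|S'\cap[n]|=m$ recovers the original law of $\Gamma$. This event has probability $\Omega(1/m)$, and $\log m\lesssim1/\delta$. So it is enough to prove the bound without the conditioning.

For $j\in[N]$, let $I_j$ indicate that $j$ is a first end. Given the edges with first end less than $j$, the variable $I_j$ is Bernoulli$(p)$. Indeed, for $\Del$ it indicates $S_j\in S'$, while the earlier edges are determined by $S$ and $S'\cap[S_{j-1}]$. For $\Ins$ it indicates $j\in S$, while the earlier edges are determined by $S'$ and $S\cap[j-1]$. In particular, the $I_j$ are independent. We can write
$$\Phi_1=\sum_{j=1}^NI_jx_j+Y\log K,$$
where $x_j$ is the sum of $J(i,j)$ over the ends $i$ of the edges with first end less than $j$. Each vertex is an end at most twice, and $\sum_iJ(i,j)=2/K$. Therefore
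$$x_j\le\frac4K,\qquad\sum_jx_j\le\frac4K\sum_jI_j.$$

Since $\beta/K=O(\delta)$ is small and $e^z\le1+2z$ on $[0,1]$, successive conditioning gives $\E\exp(4\beta\sum_jI_jx_j-8\beta p\sum_jx_j)\le1$. By the Cauchy--Schwarz inequality,
$$\E\exp\Big(2\beta\sum_jI_jx_j\Big)\le\Big(\E\exp\Big(\frac{32\beta p}K\sum_jI_j\Big)\Big)^{1/2}\le\exp\Big(\frac{32\beta p^2N}K\Big)\le e^{32\beta\Lambda}.$$
Finally, $Y$ is a sum of $\lceil N/K\rceil\le m\le K^4$ independent indicators. For small $c_0$, each has probability at most $2^Kp^{K/(24q)}\le e^{-K}$. As $\beta=O(\sqrt K)$,
$$\E K^{2\beta Y}\le\exp\big(K^{4+2\beta}e^{-K}\big)=O(1).$$
One more application of the Cauchy--Schwarz inequality gives $\log\E e^{\beta\Phi_1}=O(1+\beta\Lambda)=O(1/\delta)$.
\end{proof}

\end{document}
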